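\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ones}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Qcal}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Worst-case near-optimality of clustering for grounded networks of incrementally passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, clustering is compared with all deterministic ways of approximating a network by $k$ black-box copies of its subsystem. The subsystems are identical, the directed graph is rooted at a reference that is at rest, and the outputs are nonnegative combinations of subsystem outputs. Errors are measured in the worst case over all nonlinear incrementally passive subsystems. It is shown that the accuracy of any such approximation is matched by a single clustered network with logarithmically more subsystems, up to logarithmic factors, a condition number of the graph and the square root of the number of outputs. The clusters follow from a convex program that involves the interconnection only. For undirected graphs with all subsystems measured, a similar result holds against proper orthogonal decomposition of the true trajectory. An example shows that neither result holds for linear subsystems alone.
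\end{abstract}

\section{Introduction}
Thermal models of buildings, electrical circuits and groups of cooperating agents consist of many similar subsystems that interact through a graph. As their number grows, simulation and controller design call for approximate models with fewer subsystems.

Besselink, Sandberg and Johansson \cite{bsj14} obtain such models by clustering linear passive subsystems on a tree. Their clusters are selected from the interconnection alone, so that \emph{one} reduced graph serves \emph{all} linear passive subsystems. An a priori error bound is given in \cite{bsj16}. Other linear networks are treated in, e.g., \cite{monshizadeh,ishizaki,leiter}, see \cite{survey} for a survey. For nonlinear subsystems, the error of a given clustering of a Lur'e network is bounded in \cite{dou}, and clusters are extracted from a proper orthogonal decomposition (POD) in \cite{benner}.

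Clustering is usually motivated by the interpretability of the result. It is a severe restriction, however, and for linear subsystems accuracy can be gained by abandoning it, for instance through balancing \cite{csb}. The works above do not determine how much is lost for nonlinear subsystems, as this requires a lower bound on the error of all competing methods.

In the current paper, the viewpoint of \cite{bsj14} is retained, but the reduction is required to serve all \emph{incrementally} passive subsystems. The graph may be directed and have cycles. It is assumed to be rooted at a reference at rest, and the output matrix is assumed to be nonnegative. Let $p$ be the number of outputs, $\kappa$ a condition number of the graph, $\gamma$ a bound on the gain of the network and $\ell=\ln(8(k+1)\gamma/\eps)$. The following is shown.
\begin{enumerate}
\item Suppose that some deterministic model achieves worst-case error $\eps$ using $k$ black-box copies of the subsystem, which may be coupled in any nonlinear, dynamic or adaptive way. Then one fixed clustering with $O(k\ell)$ clusters has error $O(\sqrt p\,\kappa\ell^2\eps)$ (Theorem~\ref{thm_main}).
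\item Under the same hypothesis, a random clustering with only $k$ subsystems has root-mean-square error $O(\kappa\ell\eps)$ (Theorem~\ref{thm_random}).
\item Let the graph be undirected and all subsystems be measured. If every trajectory is within $\eps$ of its own $k$ leading POD modes, then one fixed clustering with $O(k\ell)$ clusters has error $O((\kappa\ell)^{3/2}\eps)$ (Theorem~\ref{thm_pod}). Here, the competitor may know the subsystem and the input.
\end{enumerate}
The size of the network enters only through $p$, $\kappa$ and $\gamma$. The clustered networks are again diffusively coupled and rooted, but the clusters need not consist of adjacent vertices.

The main new step is the lower bound. A passive subsystem is constructed that first makes the network compute a prescribed trajectory and then reveals how far each subsystem is from the copies used by the competitor. The use of a distance function for this purpose is classical in the quadrature of Lipschitz functions, see \cite{creutzig}, and is carried over here to feedback networks. The description of monotone operators by Gram matrices is taken from \cite{ryu}. The selection of clusters uses known sampling techniques \cite{young,spielman}.

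The paper is organized as follows. Section~\ref{sec_problem} states the problem and Section~\ref{sec_lower} derives the lower bound. Clusterings that approach this bound are constructed in Section~\ref{sec_modred}. An example and conclusions follow in Sections~\ref{sec_example} and~\ref{sec_conclusions}.

\textit{Notation.} The vector of all ones is $\ones$. The relation $\leq$ is entrywise and $\preccurlyeq$ is the semidefinite order. For a tuple $x=(x_1,\ldots,x_n)$ of vectors in a real Hilbert space, $|x|\in\R^n$ has entries $\|x_i\|$, and $\|x\|$ is the Euclidean norm of $|x|$. Matrices act on tuples by forming linear combinations, so that $|Xx|\leq X|x|$ if $X\geq0$. A subscript $T$ refers to $\Lcal_2[0,T]$. A map is nonexpansive if it is $1$-Lipschitz. By Kirszbraun's theorem \cite{wells}, a nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.

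\section{Problem setting}\label{sec_problem}
A \emph{subsystem} is a causal operator $\Sigma$ on the locally square integrable signals $[0,\infty)\to\R^m$ such that $\Sigma0=0$ and, for every $T$, $\Sigma$ is continuous on $\Lcal_2[0,T]$ and
\begin{align}
\langle \Sigma v-\Sigma v',v-v'\rangle_T\geq0\quad\text{for all }v,v'.
\label{eqn_passive}
\end{align}
It may be time-varying, and it is called scalar if $m=1$. An example is $\dot x=-\varphi(x)+C^{\T}v$, $z=Cx$, $x(0)=0$, with $\varphi$ locally Lipschitz, monotone and zero at the origin. After a change of coordinates, this includes the subsystems of \cite{bsj14}.

Copies $z_i=\Sigma v_i$, $i=1,\ldots,n$, are interconnected as
\begin{align*}\textstyle
v_i=\sum_{j=0,j\neq i}^n w_{ij}(z_j-z_i)+\sum_j g_{ij}u_j,
\end{align*}
where $w_{ij}\geq0$. Vertex $0$ is a reference with $z_0=v_0=0$, such as a leader or the environment. With $p$ external outputs, the networked system reads
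\begin{align}
z_i=\Sigma v_i,\qquad v=-Lz+Gu,\qquad y=Hz.
\label{eqn_sys}
\end{align}
Here, $L\in\R^{n\times n}$ is a \emph{grounded Laplacian}, i.e., its off-diagonal entries are nonpositive and $L\ones\geq0$. The associated graph has an edge from $j$ to $i$ if $w_{ij}>0$. The matrix $G$ is arbitrary.

\begin{assumption}\label{ass}
The interconnection is such that:
\begin{enumerate}
\item the graph contains a directed spanning tree with root $0$;
\item $H\geq0$, and each vertex has a directed path (possibly of length zero) to a vertex whose column in $H$ is nonzero.
\end{enumerate}
\end{assumption}
Vertices without such a path do not affect $y$ and can be discarded beforehand. The first item holds if and only if $L$ is nonsingular. In that case $L^{-1}\geq0$, and $(L^{-1})_{ij}>0$ whenever there is a path from $j$ to $i$, see \cite{berman}. Define
\begin{align*}
c&=\max\nolimits_i (L)_{ii}, & \xi&=L^{-1}\ones, & \tau&=\max\nolimits_i\xi_i,\\
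\kappa&=c\tau\geq1, & \gamma&=g\|H\xi\|,
\end{align*}
where $g$ is the largest Euclidean norm of a row of $G$. If $w_{i0}\geq\mu>0$ for all $i$, then $\kappa\leq c/\mu$. For the corridor of rooms in \cite{bsj14}, with the outer walls regarded as edges from vertex $0$, this gives $\kappa<4$ for any number of rooms.

A \emph{clustering of order $k$} consists of disjoint nonempty sets $\Ccal_1,\ldots,\Ccal_k\subseteq\{1,\ldots,n\}$ with a probability vector on each of them. Any remaining vertices are merged with the reference. Let the columns of $V,W\in\R^{n\times k}$ be the indicator vectors and the probability vectors, respectively. The clustered system is
\begin{align}
\hat z_l=\Sigma\hat v_l,\quad \hat v=-\hat L\hat z+W^{\T}Gu,\quad \hat y=HV\hat z,
\label{eqn_sysred}
\end{align}
with $\hat L=W^{\T}LV$, as in \cite{bsj14}. Writing $P=cI-L\geq0$ gives $\hat L=cI-W^{\T}PV$, so $\hat L$ is a grounded Laplacian with diagonal entries at most $c$. The clustering is \emph{admissible} if $\hat L$ is nonsingular, i.e., if the reduced graph again contains a spanning tree with root $0$. Order zero corresponds to $\hat y=0$.

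Clustering will be compared with the following models.
\begin{definition}\label{def_scheme}
A \emph{scheme of order $k$} assigns to each scalar subsystem $\Sigma$, input $u$ and horizon $T$ an estimate $\hat y$ and signals $\hat v_1,\ldots,\hat v_k$, subject to one condition. If $\Sigma'\hat v_l=\Sigma\hat v_l$ on $[0,T]$ for all $l$, then $(\Sigma',u,T)$ is assigned the same estimate. The scheme has \emph{error at most $\eps$} if $\|y-\hat y\|_T\leq\eps\|u\|_T$ for all scalar $\Sigma$ and all $u$ and $T$.
\end{definition}
Every uniquely solvable interconnection of $k$ copies of $\Sigma$ with a deterministic system that does not depend on $\Sigma$ is a scheme, with $\hat v_l$ the input of copy $l$. That system may be nonlinear, noncausal and of unlimited order, and it may depend on $L$, $G$ and $H$ in any way. The objective is to match the error of every scheme by a clustering.

\section{Wave variables and a lower bound}\label{sec_lower}
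The trajectories that can occur for some subsystem are captured by finitely many inequalities.
\begin{definition}
A tuple $(u,z)$ of vectors in a real Hilbert space is \emph{consistent} if $\|u\|\leq1$ and, with $v=Gu-Lz$ and $z_0=v_0=0$,
\begin{align}
\langle z_i-z_j,v_i-v_j\rangle\geq0,\qquad 0\leq i<j\leq n.
\label{eqn_consistent}
\end{align}
The set of Gram matrices of consistent tuples is denoted by~$\Kcal$.
\end{definition}
By (\ref{eqn_passive}), a trajectory of (\ref{eqn_sys}) on $[0,T]$ with nonzero input is consistent after division by $\|u\|_T$. The set $\Kcal$ is convex, as it is cut out of the semidefinite cone by linear inequalities.

Next, the wave variables $a=cz+v$ and $b=cz-v$ are introduced, with $a_0=b_0=0$. For the differences between two input-output pairs with $\langle\Delta z,\Delta v\rangle\geq0$, expansion of the squares gives
\begin{align}
\|\Delta b\|\leq\|\Delta a\|,\qquad c\|\Delta z\|\leq\|\Delta a\|.
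\label{eqn_lip}
\end{align}
With $R=(cI+L)^{-1}$ and $B=RP=2cR-I$, the interconnection can be written as
\begin{align}
z=R(b+Gu),\quad a=Pz+Gu=Bb+2cRGu.
\label{eqn_waves}
\end{align}

\begin{lemma}\label{lem_basic}
Let Assumption~\ref{ass} hold and let $\theta=\exp(-2/\kappa)$. Then,
\begin{enumerate}
\item $R\geq0$, $B\geq0$, $P\xi\leq(c-1/\tau)\xi$, $B\xi\leq\theta\xi$ and $L^{-1}=2\sum_{j\geq0}RB^j$;
\item for every subsystem and input, (\ref{eqn_sys}) and every admissible clustered system have a unique solution;
\item consistent tuples satisfy $|a|\leq cL^{-1}|Gu|\leq cg\xi$ and $\|Hz\|\leq\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $cI+L$ is a nonsingular grounded Laplacian, $R\geq0$ and hence $B\geq0$. From $L\xi=\ones\geq\xi/\tau$ it follows that $P\xi\leq(c-1/\tau)\xi$ and $R\xi\leq\xi/(c+1/\tau)$. Thus $B\xi\leq\frac{\kappa-1}{\kappa+1}\xi\leq\theta\xi$. The series then follows from $I-B=2RL$.

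By Minty's theorem \cite{minty}, the identity plus a continuous monotone map on a Hilbert space is a bijection. Hence $J=\Sigma(I+c\Sigma)^{-1}$ is defined on $\Lcal_2[0,T]$, and it is $1/c$-Lipschitz by (\ref{eqn_lip}). Now (\ref{eqn_sys}) is equivalent to $z_i=J((Pz+Gu)_i)$. The right-hand side is a contraction in the norm $\max_i\|z_i\|_T/\xi_i$. The same argument, with the same $c$, applies to $\hat L$.

Finally, $|a|\leq P|z|+|Gu|$ and $c|z|\leq|a|$ give $L|a|\leq c|Gu|\leq cg\ones$. This implies the third item.
\end{proof}
In particular, $\hat y=0$ has error at most $\gamma$, so only errors $\eps\leq\gamma$ are of interest. These will be bounded from below by means of the following quantity, which depends on the interconnection only.

\begin{definition}
For a finite set $\Qcal$, let $r(a,\Qcal)\in\R^n$ have entries $\dist(a_i,\Qcal)$. The \emph{clustering width} of order $k$ is
\begin{align}
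\sigma_k=\sup_{(u,z)}\ \inf_{\Qcal}\ \|HL^{-1}r(a,\Qcal)\|,
\end{align}
where $(u,z)$ is consistent and $\Qcal$ consists of the origin and at most $k$ further points.
\end{definition}
The infimum depends on the Gram matrix only, since $\Qcal$ can be projected onto the span of the tuple. The distances $r$ express how far subsystems can be steered apart and $HL^{-1}$ expresses their influence on the output. These are the roles of the two edge Gramians in \cite{bsj14}.

\begin{theorem}\label{thm_lower}
Let Assumption~\ref{ass} hold and let some scheme of order $k$ have error at most $\eps\in(0,\gamma]$. Then,
\begin{align}
\sigma_k\leq3\kappa\eps\big(1+\ln(\gamma/\eps)\big).
\label{eqn_lower}
\end{align}
\end{theorem}
\begin{proof}
First, a family of scalar subsystems is constructed. Divide time into slots $[j-1,j)$, $j\geq1$, and regard the part $v^j$ of a signal in slot $j$ as an element of $\Hcal=\Lcal_2[0,1]$. Given nonexpansive maps $F_j:\Hcal\to\Hcal$ with $F_j(0)=0$, define an operator $v\mapsto z$ by $b^1=0$ and
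\begin{align}
cz^j=b^j+v^j,\quad a^j=b^j+2v^j,\quad b^{j+1}=F_j(a^j).
\label{eqn_delay}
\end{align}
It is causal, Lipschitz on each finite horizon and maps zero to zero. Its wave variables are $a$ and $b$. For two inputs and $T\in(j-1,j]$,
\begin{align*}
\|\Delta b\|_T^2\leq\sum_{i\leq j}\|\Delta b^i\|^2\leq\sum_{i<j}\|\Delta a^i\|^2\leq\|\Delta a\|_T^2.
\end{align*}
As $\|\Delta a\|_T^2-\|\Delta b\|_T^2=4c\langle\Delta z,\Delta v\rangle_T$, (\ref{eqn_passive}) holds.

Next, fix a consistent tuple $(u,z)$, embedded isometrically in $\Hcal$. From here on, $a$ and $b$ without superscript denote its wave variables. By (\ref{eqn_lip}) and Kirszbraun's theorem, there is a nonexpansive $S:\Hcal\to\Hcal$ with $S(a_i)=b_i$ for $i=0,\ldots,n$. Fix an integer $N\geq1$. For a nonexpansive $f$ with $f(0)=0$, let $\Sigma_f$ be the subsystem (\ref{eqn_delay}) with
\begin{align*}
F_j=S\ \ (j<N),\qquad F_N=f,\qquad F_j=I\ \ (j>N).
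\end{align*}
Drive the network of copies of $\Sigma_f$ with $u$ in each of the first $N$ slots and with zero afterwards. This input has norm at most $\sqrt N$. During the first $N$ slots, the network performs a Peaceman--Rachford iteration \cite{lions} that does not depend on $f$. By (\ref{eqn_waves}), $a^j-a=B(b^j-b)$ for $j\leq N$. Moreover, $|b^1-b|\leq|a|$ and $|b^{j+1}-b|\leq|a^j-a|$ for $j<N$. Therefore,
\begin{align}
|a^N-a|\leq B^N|a|.
\label{eqn_converge}
\end{align}
In the later slots, with $f$ applied to each component, (\ref{eqn_waves}) gives
\begin{align}
z^{N+1+j}=RB^jf(a^N),\qquad j\geq0.
\label{eqn_echo}
\end{align}

Now apply the scheme with this input, $T=2N$ and $f=0$. Let $q_l$ be the wave $a^N$ that (\ref{eqn_delay}) generates from the signal $\hat v_l$, and set $\Qcal=\{0,q_1,\ldots,q_k\}$. Choose a unit vector $\chi\in\Hcal$ and let
\begin{align*}
f_\pm(x)=\pm\dist(x,\Qcal)\,\chi.
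\end{align*}
These maps are nonexpansive and vanish on $\Qcal$. Hence $\Sigma_{f_+}$ and $\Sigma_{f_-}$ respond to each $\hat v_l$ exactly as $\Sigma_0$ does, and they are assigned the same estimate. Their true network outputs thus differ by at most $2\eps\sqrt N$. With $r'=r(a^N,\Qcal)$, this means by (\ref{eqn_echo}) that $\sum_{j=0}^{N-1}\|HRB^jr'\|^2\leq N\eps^2$. The Cauchy--Schwarz inequality yields
\begin{align}\textstyle
\big\|H\sum_{j=0}^{N-1}RB^jr'\big\|\leq N\eps.
\label{eqn_fool}
\end{align}

It remains to pass to $r=r(a,\Qcal)$. This vector satisfies $r\leq r'+B^N|a|$ by (\ref{eqn_converge}), and $r\leq|a|$ since $0\in\Qcal$. By Lemma~\ref{lem_basic},
\begin{align*}
L^{-1}r&=\textstyle2\sum_{j=0}^{N-1}RB^jr+L^{-1}B^Nr\\
&\leq\textstyle2\sum_{j=0}^{N-1}RB^jr'+2L^{-1}B^N|a|.
\end{align*}
Since $H\geq0$, combination with (\ref{eqn_fool}) leads to
\begin{align}
\|HL^{-1}r\|\leq2N\eps+2\big\|HL^{-1}B^N|a|\big\|.
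\label{eqn_lowerN}
\end{align}
The last term is at most $2\kappa\gamma\theta^N$, because $B^N|a|\leq cg\theta^N\xi$ and $L^{-1}\xi\leq\tau\xi$. Take $\ell_0=1+\ln(\gamma/\eps)$ and $N=\lceil\kappa\ell_0/2\rceil$. Then $N\leq\kappa\ell_0$ and $2\gamma\theta^N\leq\eps$, which proves (\ref{eqn_lower}).
\end{proof}

\begin{remark}
The subsystems $\Sigma_f$ are time-varying. If the competitor is a uniquely solvable interconnection through constant matrices, of any sign, it suffices instead that it has error at most $\eps$ for \emph{memoryless time-invariant} subsystems of every dimension $m$. To see this, let $\Pi$ be the orthogonal projection of $\Lcal_2[0,T]$ onto the span of all signals in the two networks built from $\Sigma_f$. On this finite-dimensional span, $\Pi\Sigma_f$ is a Lipschitz monotone map. When it is used as a memoryless subsystem, the same signals form constant solutions of both networks, with the same relative error.
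\end{remark}

\section{Model reduction through clustering}\label{sec_modred}

\subsection{Error bounds for a given partition}
Let $\omega\in\R^n$ be positive and write $\omega(\Ccal)=\sum_{i\in\Ccal}\omega_i$. A partition $\Ccal_1,\Ccal_2,\ldots$ of $\{1,\ldots,n\}$ defines the \emph{$\omega$-weighted clustering} with $(W)_{il}=\omega_i/\omega(\Ccal_l)$ for $i\in\Ccal_l$. It is admissible, since every edge between different clusters or from the reference gives an edge of the reduced graph. For $q\in\{1,2\}$, the spread of a tuple on a set is measured by
\begin{align*}
D_q(\Ccal,a)=\frac{1}{2\omega(\Ccal)}\sum_{i,j\in\Ccal}\omega_i\omega_j\|a_i-a_j\|^q.
\end{align*}
Here, $D_2$ is the weighted sum of squared distances to the weighted mean. For both values of $q$ and any point $a_*$,
\begin{align}\textstyle
D_q(\Ccal,a)\leq\sum_{i\in\Ccal}\omega_i\|a_i-a_*\|^q.
\label{eqn_center}
\end{align}

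\begin{lemma}\label{lem_upper}
Let Assumption~\ref{ass} hold and consider the solutions of (\ref{eqn_sys}) and of an $\omega$-weighted clustered system on $[0,T]$, for any subsystem and input.
\begin{enumerate}
\item If $\omega^{\T}=\ones^{\T}HL^{-1}$, then $\|y-\hat y\|_T\leq2\sum_lD_1(\Ccal_l,a)$.
\item If $L=L^{\T}$ and $\omega=\ones$, then $\|z-V\hat z\|_T^2\leq\tau^2\sum_lD_2(\Ccal_l,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde z=z-V\hat z$ and $\hat a=c\hat z+\hat v$. For any clustering, $\hat a=W^{\T}(PV\hat z+Gu)$, so that
\begin{align}
W^{\T}a-\hat a=W^{\T}P\tilde z.
\label{eqn_identity}
\end{align}
Both networks contain the same subsystem, so (\ref{eqn_lip}) applies to a vertex and its cluster. With $\bar a=VW^{\T}a$, this gives
\begin{align}
c|\tilde z|\leq|a-V\hat a|\leq|a-\bar a|+VW^{\T}P|\tilde z|.
\label{eqn_compare}
\end{align}
In the first case, $\omega$ is positive by Assumption~\ref{ass}, and $\omega^{\T}VW^{\T}=\omega^{\T}$. Multiplication of (\ref{eqn_compare}) by $\omega^{\T}$ shows that
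\begin{align*}
\|y-\hat y\|_T\leq\ones^{\T}H|\tilde z|=\omega^{\T}L|\tilde z|\leq\omega^{\T}|a-\bar a|.
\end{align*}
By convexity of the norm, this is at most $2\sum_lD_1(\Ccal_l,a)$.

In the second case, $VW^{\T}$ is an orthogonal projection. The matrix $P$ is symmetric and nonnegative, so $\|P\|\leq c-1/\tau$ by Lemma~\ref{lem_basic}. Taking norms in (\ref{eqn_compare}) gives $\|\tilde z\|_T\leq\tau\|a-\bar a\|_T$, which is the claim.
\end{proof}

\subsection{Selection of the clusters}
The points $\Qcal$ found in Theorem~\ref{thm_lower} depend on the trajectory, whereas a single partition is required. This gap is closed by the convexity of $\Kcal$. For a positive integer $K$, consider the problem
\begin{align}
\min_{x}\ \sup_{\Kcal}\ \sum_{i,t=1}^n\omega_ix_{it}\|a_i-a_t\|^q,
\label{eqn_program}
\end{align}
where $x\geq0$, $\sum_tx_{it}=1$ for all $i$, and $\sum_t\max_ix_{it}\leq K$. As $\|a_i-a_t\|^2$ is linear in the Gram matrix, the inner problem is a semidefinite program of polynomial size. The outer problem is convex.

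\begin{lemma}\label{lem_select}
Let $q\in\{1,2\}$, $\omega>0$, $\delta\in(0,1]$ and $\ell=\ln(8K/\delta)$. Assume that every consistent tuple satisfies
\begin{align*}\textstyle
\inf_{\Qcal}\sum_i\omega_i\dist(a_i,\Qcal)^q\leq\beta,
\end{align*}
where $\Qcal$ has at most $K$ points. Then there is a partition into at most $6K\ell$ sets such that every consistent tuple satisfies
\begin{align}
\sum_lD_q(\Ccal_l,a)\leq32\ell\Big(2^q\beta+\delta\sum_i\omega_i\|a_i\|^q\Big).
\label{eqn_select}
\end{align}
\end{lemma}
\begin{proof}
Moving each point of $\Qcal$ to the nearest $a_t$ at most doubles the distances. Thus, for each element of $\Kcal$, some feasible $x$ has cost at most $2^q\beta$ in (\ref{eqn_program}). The cost is continuous, linear in $x$ on a compact convex set and concave on the convex set $\Kcal$. Minimum and supremum can therefore be exchanged \cite{sion}, and (\ref{eqn_program}) has value at most $2^q\beta$.

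Let $x$ be a minimizer. For each $t$, list the distinct nonempty sets $\{i:x_{it}>s\}$, $s\geq0$, and weight each by the length of the corresponding interval of values $s$. This gives at most $n^2$ sets $A_\alpha$ with weights $\nu_\alpha$. The total weight is at most $K$, and the sets that contain a given vertex have total weight one. By (\ref{eqn_center}), all consistent tuples satisfy
\begin{align}\textstyle
\sum_\alpha\nu_\alpha D_q(A_\alpha,a)\leq2^q\beta.
\label{eqn_fractional}
\end{align}

For $f\in\R^n$, set $\|f\|_\omega^2=\sum_i\omega_if_i^2$ and $M(f)=\sum_\alpha\nu_\alpha D_2(A_\alpha,f)$. It suffices to find a partition with
\begin{align}\textstyle
\sum_lD_2(\Ccal_l,f)\leq32\ell\big(M(f)+\delta\|f\|_\omega^2\big)
\label{eqn_spectral}
\end{align}
for all $f$. Indeed, (\ref{eqn_spectral}) extends to vector-valued $f$ by summing over coordinates. By Schoenberg's theorem \cite{wells}, there are Euclidean vectors $f_0=0,f_1,\ldots,f_n$ with $\|f_i-f_j\|^2=\|a_i-a_j\|^q$. For these, (\ref{eqn_fractional}) and (\ref{eqn_spectral}) give (\ref{eqn_select}).

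In the inner product of $\|\cdot\|_\omega$, the form $\|f\|_\omega^2-M(f)$ is the $\nu$-weighted sum of the rank-one projections onto the indicators of the $A_\alpha$. It is thus positive semidefinite with trace at most $K$. Consequently, $M$ has $d\leq2K$ eigenvalues $\lambda_j$ in $[0,\frac12)$. Let $\Phi\in\R^{n\times d}$ contain the corresponding orthonormal eigenvectors, divided by $\sqrt{\lambda_j+\delta}$, and denote its rows by $\phi_i$. Define the symmetric matrix $\Gamma(A)$ by $\zeta^{\T}\Gamma(A)\zeta=D_2(A,\Phi\zeta)$, with $\Gamma(\emptyset)=0$. Then
\begin{align}\textstyle
\sum_\alpha\nu_\alpha\Gamma(A_\alpha)\preccurlyeq I,\qquad\sum_i\omega_i\|\phi_i\|^2\leq2K/\delta.
\label{eqn_isotropic}
\end{align}
By (\ref{eqn_center}), the matrices $\Gamma$ of disjoint subsets of $A$ sum to at most $\Gamma(A)$.

Each $A_\alpha$ is now split into pieces. Give $i\in A_\alpha$ the load $\omega_i\|\phi_i-\bar\phi\|^2$, with $\bar\phi$ the weighted mean on $A_\alpha$. Starting from singletons, merge two pieces whenever their joint load is at most one. At the end, at most one piece has load at most $\frac12$, so there are at most $1+2\tr\Gamma(A_\alpha)$ pieces. Each is a singleton or has load at most one, and hence has $\tr\Gamma\leq1$. Give each piece the weight $\nu_\alpha$. Then (\ref{eqn_isotropic}) remains valid for the pieces, each vertex is still covered with weight one, and the total weight $\bar\nu$ satisfies $1\leq\bar\nu\leq K+2d\leq5K$.

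Draw $\lceil\bar\nu\ell\rceil$ pieces independently, with probabilities proportional to their weights. Assign each vertex to the first drawn piece that contains it, and collect the other vertices in one set $U$. This is a partition into at most $5K\ell+2\leq6K\ell$ sets. A vertex lies in $U$ with probability at most $\exp(-\ell)=\delta/(8K)$. By (\ref{eqn_isotropic}) and Markov's inequality, $\tr\Gamma(U)>1$ has probability at most $\frac14$.

The matrix Chernoff bound \cite[Thm.~1.1]{tropp} implies the following. If independent $d\times d$ matrices lie between $0$ and $I$ and their sum has expectation at most $\mu I$, then the sum has an eigenvalue above $s\geq\mu$ with probability at most $d(\mathrm{e}\mu/s)^s$. For the matrices $\Gamma$ of the drawn pieces, take $\mu=2\ell$ and $s=15\ell$. The probability is then at most $d\exp(-\ell)\leq\frac14$. Thus, with probability at least $\frac12$, the partition satisfies $\sum_l\Gamma(\Ccal_l)\preccurlyeq16\ell I$.

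For such a partition, write $f=f'+f''$ with $f'=\Phi\zeta$ and $f''$ in the span of the other eigenvectors. Then
\begin{align*}
\textstyle\sum_lD_2(\Ccal_l,f')&\leq16\ell\|\zeta\|^2=16\ell\big(M(f')+\delta\|f'\|_\omega^2\big),\\
\textstyle\sum_lD_2(\Ccal_l,f'')&\leq\|f''\|_\omega^2\leq2M(f'').
\end{align*}
The left-hand side of (\ref{eqn_spectral}) is at most twice the sum of these two expressions, which proves (\ref{eqn_spectral}).
\end{proof}

The main result can now be stated.
\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass} hold, let some scheme of order $k$ have error at most $\eps\in(0,\gamma]$, and set $\ell=\ln(8(k+1)\gamma/\eps)$. Then there is an admissible clustering of order at most $6(k+1)\ell$ such that
\begin{align}
\|y-\hat y\|_T\leq384\sqrt p\,\kappa\,\ell^2\,\eps\,\|u\|_T
\label{eqn_main}
\end{align}
for all subsystems, of any dimension $m$, and all $u$ and $T$.
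\end{theorem}
\begin{proof}
Take $\omega^{\T}=\ones^{\T}HL^{-1}$. Since $\omega^{\T}r\leq\sqrt p\,\|HL^{-1}r\|$, Lemma~\ref{lem_select} applies with $q=1$, $K=k+1$, $\beta=\sqrt p\,\sigma_k$ and $\delta=\eps/\gamma$. By Lemma~\ref{lem_basic}, consistent tuples satisfy $\omega^{\T}|a|\leq\kappa g\ones^{\T}H\xi\leq\sqrt p\,\kappa\gamma$. The first item of Lemma~\ref{lem_upper} then gives
\begin{align*}
\|y-\hat y\|_T\leq64\sqrt p\,\ell\,(2\sigma_k+\kappa\eps)\|u\|_T.
\end{align*}
Theorem~\ref{thm_lower} yields $\sigma_k\leq3\kappa\eps(\ell-1)$, and (\ref{eqn_main}) follows.
\end{proof}

\begin{remark}
The construction uses neither the competing scheme nor the subsystem. Given $k$ and $\eps$, it consists of the convex program (\ref{eqn_program}), one eigenvalue decomposition and a sampling step. With probability at least $\frac12$, the resulting clustering satisfies (\ref{eqn_main}) for all subsystems and inputs simultaneously.
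\end{remark}

\subsection{Reduction without additional clusters}
The additional clusters and the factor $\sqrt p$ can be avoided if the error is averaged over a random choice of the clustering.
\begin{theorem}\label{thm_random}
Let Assumption~\ref{ass} hold. There is a probability distribution on the admissible clusterings of order at most $k$, depending only on $L$, $G$, $H$ and $k$, such that
\begin{align*}
\big(\mathbb{E}\,\|y-\hat y\|_T^2\big)^{1/2}\leq2\sigma_k\|u\|_T
\end{align*}
for each subsystem, input and horizon. If some scheme of order $k$ has error at most $\eps\in(0,\gamma]$, then $2\sigma_k\leq6\kappa\eps(1+\ln(\gamma/\eps))$.
\end{theorem}
\begin{proof}
Consider the finite family of clusterings of order at most $k$ in which each column of $W$ selects a single representative and $Z=VW^{\T}P/c$ has spectral radius below one. These are admissible, since $W^{\T}PV/c$ has the same nonzero eigenvalues as $Z$. Let $d=|z-VW^{\T}z|$ contain the distances to the representatives, where vertex $0$ represents the vertices outside the clusters. Application of (\ref{eqn_lip}) and (\ref{eqn_identity}) to the representatives gives $|\tilde z|\leq d+Z|\tilde z|$. Therefore,
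\begin{align}
\|y-\hat y\|_T^2\leq\|H(I-Z)^{-1}d\|^2.
\label{eqn_repbound}
\end{align}
The right-hand side is a nonnegative combination of the products $d_id_j$. These are geometric means of linear functions of the Gram matrix and hence concave on $\Kcal$. By the minimax theorem \cite{sion}, it suffices to show that, for each consistent tuple, the minimum of this right-hand side over the family is at most $4\sigma_k^2$.

Fix a consistent tuple, a set $\Qcal$ as in the definition of $\sigma_k$, and $\eta>0$. Set $r=r(a,\Qcal)+\eta\ones$ and $E=2L^{-1}r$, so that $E>0$ and $cE=PE+2r$. Group the vertices according to a nearest point of $\Qcal$, and merge the group of the origin with the reference. In every other group, choose as representative a vertex $t$ that minimizes $r_t+(PE)_t$. For $i$ in this group, (\ref{eqn_lip}) gives $cd_i\leq\|a_i-a_t\|<r_i+r_t$, so that
\begin{align*}
cd_i+(PE)_t&<r_i+r_t+(PE)_t\\
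&\leq2r_i+(PE)_i=cE_i.
\end{align*}
In the group of the origin, $cd_i<r_i\leq cE_i$. Thus $d+ZE<E$. This shows that $Z$ has spectral radius below one and that $(I-Z)^{-1}d\leq E$. Letting $\eta\to0$ and taking the infimum over $\Qcal$ proves the first claim. The second is Theorem~\ref{thm_lower}.
\end{proof}

\begin{remark}
In the resulting error bound, $\kappa$ cannot be replaced by $O(\kappa^\alpha)$ with $\alpha<\frac12$. Take $v_1=u-z_1$, $v_2=\frac c2z_1-cz_2$ and $y=z_2$ with $c\geq4$, so that $\kappa=c$. The scheme $\hat y=z_1/2$ has order one, and its error is $\eta=-v_2/c$. Adding (\ref{eqn_consistent}) for the pairs $(1,2)$ and $(0,2)$ gives
\begin{align*}
2c\|\eta\|^2\leq\langle z_1/2-\eta,v_1\rangle\leq\tfrac18+\|\eta\|,
\end{align*}
whence $\|\eta\|\leq\kappa^{-1/2}$. For the subsystems $z=v/s$ with $s=1$ and $s=3$, the true gains tend to $\frac14$ and $\frac18$ as $c\to\infty$. A clustering of order at most one has gain $(1-w)/(s+1-w+wc/2)$ for some $w\in[0,1]$. If this tends to $\frac14$ for $s=1$, then it tends to $\frac16$ for $s=3$. The sum of the two squared errors is therefore bounded away from zero for large $c$, also in expectation.
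\end{remark}

\subsection{Comparison with proper orthogonal decomposition}
Definition~\ref{def_scheme} excludes methods that inspect the subsystem. Projection methods may do so, but their estimate of $z(t)$ lies in a subspace of $\R^n$ of low dimension. Such methods are treated by means of a geometric lemma. Its proof combines radii of the type used by Mettu and Plaxton \cite{mettu} with a classical positive definite kernel on hyperbolic space.

\begin{lemma}\label{lem_feature}
Let $a_1,\ldots,a_n\in\Hcal=\Lcal_2[0,1]$, let $K$ be a positive integer and let $s=\lceil\ln(4K)/\ln(5/4)\rceil$. There are a nonexpansive $f:\Hcal\to\Hcal$ and a set $\Qcal$ of at most $16K$ points such that
\begin{align*}\textstyle
\sum_i\dist(a_i,\Qcal)^2\leq48s\Lambda,
\end{align*}
where $\Lambda$ is the sum of all but the $K$ largest eigenvalues of the Gram matrix of $f(a_1),\ldots,f(a_n)$.
\end{lemma}
\begin{proof}
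It can be assumed that there are more than $4K$ distinct points. Write $d_{ij}=\|a_i-a_j\|$ and let $d_i^{(1)}\leq\cdots\leq d_i^{(n)}$ be the ordered values of $d_{i1},\ldots,d_{in}$. For $\lambda>0$, set
\begin{align*}
\rho_i=\min\nolimits_{1\leq j\leq n}\max\big\{d_i^{(j)},\sqrt{\lambda/j}\big\}.
\end{align*}
Then $|\rho_i-\rho_j|\leq d_{ij}$. Counted with multiplicity, the closed ball of radius $\rho_i$ about $a_i$ contains at least $\lambda/\rho_i^2$ points, and the open ball at most that many. The ratio $\sum_i\rho_i^2/\lambda$ is continuous in $\lambda$. It equals the number of distinct points for small $\lambda$ and equals one for large $\lambda$. Choose $\lambda$ such that $\sum_i\rho_i^2=4K\lambda$.

To construct $\Qcal$, process the points in order of increasing $\rho_i$ and select $a_i$ unless a selected point lies within distance $2\rho_i$. Then $\sum_i\dist(a_i,\Qcal)^2\leq16K\lambda$, and the closed balls of the selected points are disjoint. A point $a_j$ in the ball of a selected $a_t$ has $\rho_j\geq\rho_t/2$. Otherwise, a point selected before $a_t$ would lie within distance $2\rho_j+\rho_t<2\rho_t$ of $a_t$. Each selected ball thus contributes at least $\lambda/4$ to $\sum_j\rho_j^2$, so $\Qcal$ has at most $16K$ points.

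To construct $f$, define
\begin{align*}
(F)_{ij}=\frac{\rho_i\rho_j}{(1+x_{ij})^s},\qquad x_{ij}=\frac{d_{ij}^2+(\rho_i-\rho_j)^2}{2\rho_i\rho_j}.
\end{align*}
Since Gaussian kernels are positive semidefinite and
\begin{align*}
\frac1{1+x_{ij}}=2\rho_i\rho_j\int_0^\infty\exp\big(-t(\rho_i^2+d_{ij}^2+\rho_j^2)\big)\,dt,
\end{align*}
the Schur product theorem gives $F\succcurlyeq0$. Let $F$ be the Gram matrix of $f_1,\ldots,f_n\in\Hcal$. From $(1+x)^{-s}\geq1-sx$ it follows that
\begin{align*}
\|f_i-f_j\|^2\leq(\rho_i-\rho_j)^2+2s\rho_i\rho_jx_{ij}\leq3sd_{ij}^2.
\end{align*}
Hence $a_i\mapsto f_i/\sqrt{3s}$ extends to a nonexpansive map $f$.

The entries of $F$ with $d_{ij}<\min\{\rho_i,\rho_j\}$ are at most $2\rho_i^2$, and row $i$ has at most $\lambda/\rho_i^2$ of them. They form a symmetric matrix of norm at most $2\lambda$. For the other entries, $\rho_i\rho_j\leq2d_{ij}^2$, so that $x_{ij}\geq\frac14$ and $(F)_{ij}\leq\rho_i\rho_j/(4K)$. They form a matrix of norm at most $\lambda$. Thus $\|F\|\leq3\lambda$, whereas $\tr F=4K\lambda$. It follows that $3s\Lambda\geq K\lambda$, which proves the lemma.
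\end{proof}

\begin{theorem}\label{thm_pod}
Let Assumption~\ref{ass} hold with $L=L^{\T}$ and $H=I$. Let $\gamma_2=\tau\|G\|$, $\eps\in(0,\gamma_2]$ and $\ell=\ln(8(k+1)\gamma_2/\eps)$. Assume that, for each scalar subsystem, input and horizon, there is an orthogonal projection $\Pi$ of $\R^n$ with rank at most $k$ such that $\|z-\Pi z\|_T\leq\eps\|u\|_T$. Then there is an admissible clustering of order at most $C_0(k+1)\ell$ such that
\begin{align*}
\|z-V\hat z\|_T\leq C_0(\kappa\ell)^{3/2}\eps\,\|u\|_T
\end{align*}
for all subsystems, inputs and horizons. Here, $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}
By symmetry and Lemma~\ref{lem_basic}, $\|B\|\leq\theta$, $\|L^{-1}\|\leq\tau$ and $\|R^{-1}\|\leq3c$. Fix a consistent tuple, for which $\|a\|\leq c\gamma_2$. Construct $a^N$ as in the proof of Theorem~\ref{thm_lower}, with $N=\lceil\kappa\ell/2\rceil$. By (\ref{eqn_converge}), $\|a^N-a\|\leq c\eps$.

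Apply Lemma~\ref{lem_feature} to $a^N$ with $K=k+1$, and consider the subsystem $\Sigma_{f-f(0)}$ on the horizon $N+1$. By (\ref{eqn_echo}),
\begin{align*}
f(a^N)=R^{-1}z^{N+1}+\ones f(0).
\end{align*}
By hypothesis, $\|z^{N+1}-\Pi z^{N+1}\|\leq\eps\sqrt N$ for some $\Pi$ of rank at most $k$. Thus $f(a^N)$ is within $3c\eps\sqrt N$ of a tuple of rank at most $k+1$, and the Eckart--Young theorem gives $\Lambda\leq9c^2\eps^2N$. As $s=O(\ell)$, the set $\Qcal$ of Lemma~\ref{lem_feature} satisfies
\begin{align*}\textstyle
\sum_i\dist(a_i,\Qcal)^2\leq96s\Lambda+2c^2\eps^2=O(c^2\eps^2\kappa\ell^2).
\end{align*}
This bound is uniform over the consistent tuples. Now use Lemma~\ref{lem_select} with $q=2$, $\omega=\ones$, $K=16(k+1)$ and $\delta=(\eps/\gamma_2)^2$, noting that $\ln(8K/\delta)\leq3\ell$. It gives a partition into $O((k+1)\ell)$ sets with $\sum_lD_2(\Ccal_l,a)=O(c^2\eps^2\kappa\ell^3)$. The second item of Lemma~\ref{lem_upper} completes the proof.
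\end{proof}

\section{Illustrative example}\label{sec_example}
The difference between linear and nonlinear subsystems is illustrated by a network with two layers, one input and one output. The first layer has vertices $j=1,\ldots,d$, and the second has one vertex for each set $A\subseteq\{1,\ldots,d\}$. The interconnection is
\begin{align*}
v_j=\frac jd\,u-z_j,\quad v_A=\frac1d\sum_{j\in A}z_j-z_A,\quad y=2^{-d}\sum_Az_A.
\end{align*}
Assumption~\ref{ass} holds with $c=1$, $\kappa=2$ and $\gamma=\frac32$. For a linear subsystem, $J=\Sigma(I+\Sigma)^{-1}$ is linear and $y=\frac{d+1}{4d}J^2u$. Taking each layer as one cluster, with uniform weights, is therefore \emph{exact} for all linear subsystems.

For the nonlinear case, let $u,\chi_1,\ldots,\chi_d$ be orthonormal. By Kirszbraun's theorem, there is a nonexpansive $S$ with $S(0)=0$ and $S(ju/d)=\chi_j/(\sqrt2d)$. Setting $z_i=(a_i+S(a_i))/2$, one layer after the other, defines a consistent tuple. It has $a_A=\frac1d\sum_{j\in A}z_j$. If $A$ and $A'$ differ in $h$ elements, the components along the $\chi_j$ show that
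\begin{align*}
\|a_A-a_{A'}\|\geq\sqrt h/(2\sqrt2\,d^2).
\end{align*}
Hence, two sets whose waves lie in one ball of radius $r_0=d^{-3/2}/(8\sqrt2)$ differ in at most $d/4$ elements. By Hoeffding's inequality, such a ball contains at most a fraction $\exp(-d/8)$ of the second layer. Since $L^{-1}\geq I$, it follows that $\sigma_k\geq r_0/2$ when $k+1\leq\frac12\exp(d/8)$. Moreover, $B^2=0$, so (\ref{eqn_lowerN}) with $N=2$ gives $\sigma_k\leq4\eps$. Consequently, every scheme with error below $d^{-3/2}/91$ has order
\begin{align*}
k>\tfrac12\exp(d/8)-1.
\end{align*}
A network that reduces exactly to two linear subsystems can thus require exponentially many nonlinear ones, however these are interconnected.

Finally, consider the first layer alone, with all $z_j$ measured. For linear subsystems, $z_j=(j/d)Ju$, so one copy of the subsystem or one POD mode is exact. A clustering of order $1\leq k\leq d/4$ replaces this ramp by at most $k+1$ levels, and its relative error is at least of order $1/k$. The comparisons in Theorems~\ref{thm_main}, \ref{thm_random} and~\ref{thm_pod} therefore fail if the competitor only has to be accurate for linear subsystems.

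\section{Conclusions}\label{sec_conclusions}
For grounded networks with nonnegative outputs, clustering is shown to be nearly optimal among all deterministic reductions that treat an incrementally passive subsystem as a black box. The loss is limited to logarithms, the condition number $\kappa$ and the square root of the number of outputs. For undirected graphs with all subsystems measured, it is also nearly as accurate as POD. These are worst-case statements, which do not exclude better reductions for a particular subsystem. Outputs of mixed sign, networks without a reference, randomized black-box competitors and the exact dependence on $\kappa$ remain open.

\begin{thebibliography}{99}
\bibitem{benner} P.~Benner, S.~Grundel, and P.~Mlinari\'c. Clustering-based model order reduction for nonlinear network systems. arXiv:2003.06952, 2020.

\bibitem{berman} A.~Berman and R.J. Plemmons. {\em Nonnegative matrices in the mathematical sciences}. SIAM, 1994.

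\bibitem{bsj14} B.~Besselink, H.~Sandberg, and K.H. Johansson. Model reduction of networked passive systems through clustering. arXiv:1312.7412, 2013.

\bibitem{bsj16} B.~Besselink, H.~Sandberg, and K.H. Johansson. Clustering-based model reduction of networked passive systems. {\em IEEE Transactions on Automatic Control}, 61(10):2958--2973, 2016.

\bibitem{survey} X.~Cheng and J.M.A. Scherpen. Model reduction methods for complex network systems. {\em Annual Review of Control, Robotics, and Autonomous Systems}, 4:425--453, 2021.

\bibitem{csb} X.~Cheng, J.M.A. Scherpen, and B.~Besselink. Balanced truncation of networked linear passive systems. {\em Automatica}, 104:17--25, 2019.

\bibitem{creutzig} J.~Creutzig, S.~Dereich, T.~M\"uller-Gronbach, and K.~Ritter. Infinite-dimensional quadrature and approximation of distributions. {\em Foundations of Computational Mathematics}, 9:391--429, 2009.

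\bibitem{dou} Y.~Dou, X.~Cheng, and J.M.A. Scherpen. Stability-preserving model reduction of networked Lur'e systems. arXiv:2407.02202, 2024.

\bibitem{ishizaki} T.~Ishizaki, K.~Kashima, A.~Girard, J.-I. Imura, L.~Chen, and K.~Aihara. Clustered model reduction of positive directed networks. {\em Automatica}, 59:238--247, 2015.

\bibitem{leiter} N.~Leiter and D.~Zelazo. Interface-preserving $\mathcal{H}_\infty$ model reduction of network systems. arXiv:2611.12583, 2026.

\bibitem{lions} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. {\em SIAM Journal on Numerical Analysis}, 16(6):964--979, 1979.

\bibitem{mettu} R.R. Mettu and C.G. Plaxton. The online median problem. {\em SIAM Journal on Computing}, 32(3):816--832, 2003.

\bibitem{minty} G.J. Minty. Monotone (nonlinear) operators in Hilbert space. {\em Duke Mathematical Journal}, 29:341--346, 1962.

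\bibitem{monshizadeh} N.~Monshizadeh, H.L. Trentelman, and M.K. Camlibel. Projection-based model reduction of multi-agent systems using graph partitions. {\em IEEE Transactions on Control of Network Systems}, 1(2):145--154, 2014.

\bibitem{ryu} E.K. Ryu, A.B. Taylor, C.~Bergeling, and P.~Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. {\em SIAM Journal on Optimization}, 30(3):2251--2271, 2020.

\bibitem{sion} M.~Sion. On general minimax theorems. {\em Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem{spielman} D.A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. {\em SIAM Journal on Computing}, 40(6):1913--1926, 2011.

\bibitem{tropp} J.A. Tropp. User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{wells} J.H. Wells and L.R. Williams. {\em Embeddings and extensions in analysis}. Springer-Verlag, 1975.

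\bibitem{young} N.E. Young. $K$-medians, facility location, and the Chernoff--Wald bound. In {\em Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms}, pages 86--95, 2000.
\end{thebibliography}

\end{document}
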